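# A CONVERSE TO THE SUM THEOREM FOR MAXIMAL MONOTONE OPERATORS IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $X\neq\{0\}$ is a real reflexive Banach space, paired with its dual $X^*$ by $\langle x,x^*\rangle$. A multivalued mapping $T$ from $X$ to $X^*$, with graph $G(T)$, effective domain $D(T)$ and range $R(T)$, is *monotone* if

$$\langle x-y,\ x^*-y^*\rangle\ge 0\quad\text{for all }(x,x^*),\,(y,y^*)\in G(T),\tag{1.1}$$

and *maximal* if, in addition, it has no proper monotone extension. We call a set $D\subset X$ a *domain* if $D=D(T)$ for some maximal monotone $T$. A domain need be neither closed nor convex. For any set $D$, we write $\operatorname{ri}D$ for its interior relative to its closed affine hull, and

$$N_D(x)=\{x^*\in X^*\mid \langle u-x,x^*\rangle\le 0\ \text{ for all }u\in D\},\qquad x\in D.\tag{1.2}$$

Rockafellar [14] proved that the sum of two maximal monotone operators is maximal when one effective domain meets the interior of the other. In finite dimensions he showed that it is enough for the relative interiors to meet. These criteria require no knowledge of the operators beyond their domains. Both are contained in the following result, whose hypothesis goes back to Attouch and Brezis [2].

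THEOREM (ATTOUCH, RIAHI AND THÉRA [3]; see also [9], [16]). *If $T_1$ and $T_2$ are maximal monotone and $0\in\operatorname{ri}(D(T_1)-D(T_2))$, then $T_1+T_2$ is maximal.*

Several conditions on the domains which appear weaker were shown by Simons [16] to be equivalent to this one. Other criteria, such as those of [6] and [7], use the values of the operators. Particular examples show that the hypothesis cannot simply be omitted [4]. They leave open whether some other relation between the domains, such as an inclusion or a generalized interiority condition, could take its place.

We determine here all the pairs of domains for which the sum theorem holds.

THEOREM 1. *Let $D_1$ and $D_2$ be arbitrary domains in the reflexive space $X$. Then $T_1+T_2$ is maximal for all maximal monotone $T_1,T_2$ with $D(T_1)=D_1$ and $D(T_2)=D_2$, if and only if*

(a) $0\in\operatorname{ri}(D_1-D_2)$, *or*

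(b) *$D_1\cap D_2$ consists of a single point $x$, and $N_{D_1}(x)+N_{D_2}(x)=X^*$.*

*If* (a) *fails and $D_1\cap D_2$ has more than one point, then for any given $x\in D_1\cap D_2$ the operators can be chosen so that $T_1(x)+T_2(x)$ is not closed.*

Apart from the degenerate case (b), therefore, the theorem quoted above cannot be improved for even one pair of domains. For instance, the conclusion fails when $D_1$ and $D_2$ are the same infinite-dimensional compact convex set.

The nearest earlier result is that of Ernst and Théra [11]. They proved a necessity theorem for the Attouch–Brezis condition in the calculus of convex functions, where the prescribed sets are the convex sets on which the functions are finite. In Theorem 1 the prescribed sets are the exact domains of the operators. Nothing is known about such a set except that some maximal monotone operator has it as its domain, and the counterexample must be made from that operator without adding or losing a point.

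COROLLARY. *If $X$ is finite-dimensional, two domains have the property in Theorem 1 if and only if either $\operatorname{ri}D_1\cap\operatorname{ri}D_2\ne\varnothing$, or they have a common point $x$ such that the closed convex cones generated by $D_1-x$ and $D_2-x$ meet only at the origin.*

Differential operators usually have dense domains, and one often asks only that their sum have a unique maximal extension. For dense domains this weaker conclusion requires the same hypothesis.

THEOREM 2. *Let $D_1$ and $D_2$ be dense domains in the reflexive space $X$. The following are equivalent:*

(a) $D_1-D_2=X$;

(b) *$T_1+T_2$ is maximal for all maximal monotone $T_i$ with $D(T_i)=D_i$;*

(c) *$T_1+T_2$ has only one maximal monotone extension, for all such $T_i$.*

*If* (a) *fails, there are such operators and a point $z$ for which*

$$\langle x-z,x^*\rangle\ge \tfrac12+\|x-z\|\quad\text{whenever }x^*\in T_1(x)+T_2(x).\tag{1.3}$$

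This is a nonlinear phenomenon. Put $|T(x)|=\inf\{\|x^*\|\mid x^*\in T(x)\}$. By a theorem of Brezis, Crandall and Pazy [7], the sum is maximal if $D(T_1)\subset D(T_2)$ and

$$|T_2(x)|\le \kappa\,|T_1(x)|+\omega(\|x\|),\qquad x\in D(T_1),\tag{1.4}$$

where $\kappa<1$ and $\omega$ is finite and nondecreasing. Take $X=L^2(0,1)$, $D_1=H^2\cap H_0^1$ and $D_2=H_0^1$. For *linear* maximal monotone operators with these domains, (1.4) follows from the closed graph theorem and the interpolation inequality, so their sum is always maximal. By Theorem 2, nonlinear operators with the same domains can have a sum with more than one maximal extension.

An inclusion of domains must thus be accompanied by an estimate. Our last main result treats the limiting case of (1.4). For linear operators it is due to Wüst [17], Okazawa [13] and Chernoff [8].

THEOREM 3. *Let $T_1,T_2$ be maximal monotone operators on the reflexive space $X$, with $D(T_1)\subset D(T_2)$, which satisfy* (1.4) *with $\kappa=1$. Then $T_1+T_2$ has exactly one maximal monotone extension. Its graph consists of the limits of sequences $(x_j,x_j^*)\in G(T_1+T_2)$ in which $x_j$ converges strongly and $x_j^*$ weakly.*

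Examples following the proof show that $\kappa=1$ cannot be increased, and that weak convergence cannot be replaced by strong convergence.

Reflexivity is used in all three proofs. Without it even Rockafellar's condition is insufficient, as Yang [18] has shown; see also Boţ [5]. The operators constructed for Theorems 1 and 2 are in general multivalued, and we do not claim that they can be taken to be subdifferentials.

**2. Preliminary results.** By [1] we may suppose that $X$ and $X^*$ are strictly convex. The duality mapping $J$, defined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, is then single-valued and strictly monotone. We use the following facts from [14, Proposition 1 and its corollary, Theorem 1, Proposition 2], on $X^*$ as well as on $X$.

(A) Given $\lambda>0$, a monotone $T$ is maximal if and only if $R(T+\lambda J)=X^*$. In that case $(T+\lambda J)^{-1}$ is single-valued and maximal monotone.

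(B) If $T_1,T_2$ are maximal monotone and $D(T_1)$ meets $\operatorname{int}D(T_2)$, then $T_1+T_2$ is maximal.

(C) If $T$ is maximal monotone and $\langle x,x^*\rangle\ge0$ for all $(x,x^*)\in G(T)$ with $\|x\|$ large, then $0\in R(T)$.

We also use the maximality of the subdifferential of a lower semicontinuous proper convex function [15].

A pair $(y,y^*)$ is *related* to a monotone $T$ if $\langle x-y,x^*-y^*\rangle\ge0$ on $G(T)$. By Zorn's lemma, these are the pairs which belong to some maximal extension of $T$.

Let $Y$ be a closed subspace. A maximal monotone $T$ with $D(T)\subset Y$ satisfies $T(x)+Y^\perp=T(x)$. If a nonempty graph in $Y\times X^*$ has this invariance, every pair related to it has its first component in $Y$. By the Hahn–Banach theorem, restriction of functionals therefore identifies the maximal monotone operators on $X$ having domain in $Y$ with the maximal monotone operators from $Y$ to $Y^*$. A sum of two such operators is maximal on $X$ exactly when it is maximal on $Y$.

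For $m>0$ put

$$G_m(T)=\{(x,x^*)\in G(T)\mid \|x\|\le m,\ \|x^*\|\le m\},\tag{2.1}$$

and let $D_m(T)$ be the projection of this set on $X$. The sets $D_m(T)$ increase to $D(T)$.

We begin by applying the truncation of [14, §2] to the inverse of an operator. Let $B_m\colon X^*\to X$ be the normal cone operator of the ball of radius $m$ in $X^*$. Thus $w\in B_m(x^*)$ means that $\|x^*\|\le m$ and $\langle w,x^*\rangle=m\|w\|$. Set

$$T^m=(T^{-1}+B_m)^{-1}.\tag{2.2}$$

PROPOSITION 1. *Let $T$ be maximal monotone, and let $R(T)$ contain an element of norm less than $m$. Then $T^m$ is maximal monotone, $D(T^m)=X$, and the elements of $R(T^m)$ have norm at most $m$. If $x^*\in T(x)$ and $\|x^*\|\le m$, then $x^*\in T^m(x)$. If $|T(x)|<m$, then $T^m(x)\subset T(x)$.*

**Proof.** The operator $T^{-1}+B_m$ is maximal by (B). Its domain is bounded, so (C), applied after subtracting a constant, shows that it is onto. Since $0\in B_m(x^*)$ on the ball, only the last assertion remains. Let $c^*\in T(x)$ with $\|c^*\|<m$, and let $x^*\in T^m(x)$. Then $x^*\in T(x-w)$ for some $w\in B_m(x^*)$, and

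$$0\le\langle w,c^*-x^*\rangle\le(\|c^*\|-m)\|w\|.$$

Hence $w=0$.

The next proposition is known in substance [3], [16]. We give a short proof by the dual method of [14, §3].

PROPOSITION 2. *Let $T_1,T_2$ be maximal monotone, with domains $D_1,D_2$ containing $0$. Let $Y$ be the closed span of $D_1\cup D_2$, and put*

$$W_m=\operatorname{cl}\operatorname{conv}\,(D_m(T_1)-D_m(T_2)).\tag{2.3}$$

*Then the interior of $W_m$ relative to $Y$ is contained in $D_1-D_2$. Moreover, $0\in\operatorname{ri}(D_1-D_2)$ if and only if some $W_m$ is a neighborhood of $0$ in $Y$, and then $T_1+T_2$ is maximal.*

**Proof.** The closed affine hull of $D_1-D_2$ is $Y$, and we may assume that $Y=X$. Suppose that $W_m$ contains the ball of radius $\delta>0$ about $v$. Fix $y^*\in X^*$, and for $x^*\in X^*$ define

$$a=(T_1+J)^{-1}(x^*),\qquad b=(T_2+J)^{-1}(y^*-x^*),\qquad P(x^*)=a-b-v.$$

The operator $P$ is maximal monotone by (A) and (B). For $(u,u^*)\in G_m(T_1)$ and $(w,w^*)\in G_m(T_2)$, monotonicity gives

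$$\langle a-u,x^*\rangle\ge\langle a-u,\,u^*+J(a)\rangle\ge-c,$$

$$\langle w-b,x^*\rangle\ge\langle b-w,\,w^*+J(b)-y^*\rangle\ge-c,$$

where $c$ depends only on $m$ and $\|y^*\|$. Adding, and taking the supremum over $u$ and $w$, we obtain $\langle P(x^*),x^*\rangle\ge\delta\|x^*\|-2c$. By (C), $P$ has a zero. Thus $v=a-b\in D_1-D_2$. If $v=0$, then $y^*\in(T_1+T_2+2J)(a)$, so the sum is maximal by (A).

It remains to show that $0\in\operatorname{int}(D_1-D_2)$ implies $0\in\operatorname{int}W_m$ for some $m$. By Baire's theorem some $W_m$ has an interior point $v$. A small negative multiple of $v$ lies in some $W_{m'}$ with $m'\ge m$, and then $0\in\operatorname{int}W_{m'}$ by convexity.

Our principal device is a way of rebuilding an operator without changing its domain. Each bounded part of the graph is extended in any manner we please, and the extensions are added with suitable weights.

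PROPOSITION 3. *Let $T$ be maximal monotone with $0\in T(0)$. For $n\ge1$ let $F_n$ be maximal monotone, with $D(F_n)=X$, $0\in F_n(0)$ and $R(F_n)$ contained in the ball of radius $r_n$ about the origin. Let $\varepsilon_n>0$ be summable, let $m_n\ge n$ be increasing, and let $\rho_n\ge0$ be nonincreasing with limit $0$. Assume that*

$$x^*\in F_n(x)\quad\text{whenever }(x,x^*)\in G_{m_n}(T),\ \|x\|\ge\rho_n,\tag{2.4}$$

$$\varepsilon_nm_n\ge 2n+\sum_{k<n}\varepsilon_kr_k.\tag{2.5}$$

*Let $S_0(x)$ consist of the sums $\sum_k\varepsilon_kx_k^*$ in which $x_k^*\in F_k(x)$ for every $k$, and $x_k^*$ is one fixed element of $T(x)$ for all large $k$.*

*Then $S_0$ has a maximal monotone extension $S$ with $D(S)=D(T)$. If all $\rho_n$ are zero, then $S=S_0$. In any case, each $y^*\in S(0)$ can be written for all large $n$ as*

$$y^*=J(x_n)+\sum_{k<n}\varepsilon_kx_{nk}^*+\tau_nt_n^*,\qquad x_{nk}^*\in F_k(x_n),\quad t_n^*\in T(x_n),\tag{2.6}$$

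*where $\tau_n=\sum_{k\ge n}\varepsilon_k$, $\|x_n\|\le\rho_n$ and $\|t_n^*\|\le m_n$.*

**Proof.** The operator $S_0$ is monotone, $0\in S_0(0)$, and $D(S_0)=D(T)$ by (2.4). Put $S(x)=S_0(x)$ for $x\ne0$, and let $S(0)$ consist of all $y^*$ such that $(0,y^*)$ is related to $S_0$. Then $S$ is a monotone extension of $S_0$ with the same domain.

By (B), the operators

$$U_n=\sum_{k<n}\varepsilon_kF_k+\tau_nT$$

are maximal. Each point of $G(S_0)$ lies in $G(U_n)$ for all large $n$.

Let $y^*\in X^*$ be arbitrary and put $x_n=(U_n+J)^{-1}(y^*)$, so that (2.6) holds for suitable $x_{nk}^*$ and $t_n^*$. Since $0\in U_n(0)$, we have $\|x_n\|\le\|y^*\|$. For $n\ge\|y^*\|$, (2.5) and (2.6) give $\tau_n\|t_n^*\|\le\varepsilon_nm_n$. Hence

$$(x_n,t_n^*)\in G_{m_n}(T).\tag{2.7}$$

Suppose that $\|x_n\|\ge\rho_n$ for one such $n$. Then $t_n^*\in F_k(x_n)$ for every $k\ge n$, and therefore

$$y^*\in(S_0+J)(x_n).\tag{2.8}$$

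If there is no such $n$, then $x_n\to0$. For $(x,x^*)\in G(S_0)$ and large $n$ we have $\langle x-x_n,\,x^*-y^*+J(x_n)\rangle\ge0$, and passage to the limit gives $y^*\in S(0)$.

In both cases $y^*\in R(S+J)$, so $S$ is maximal. When all $\rho_n$ are zero only the first case occurs, and $S_0$ is itself maximal.

Finally, let $y^*\in S(0)$. Then $(S+J)^{-1}(y^*)=0$, so (2.8) is impossible with $x_n\ne0$. Thus $\|x_n\|\le\rho_n$ for all $n\ge\|y^*\|$.

Condition (2.4) leaves $F_n$ free near the origin, and we now use this freedom to control $S(0)$. We say that a sequence of positive integers increases *rapidly enough* if each term exceeds a bound determined by the data and by its predecessors. Finitely many requirements of this kind can always be met together. We write $t^+=\max(t,0)$.

PROPOSITION 4. *Let $T$ be maximal monotone, with*

$$0\in T(0),\qquad \langle x,x^*\rangle\ge\|x\|\ \text{ on }G(T).\tag{2.9}$$

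*For each positive integer $m$ let $\zeta_m\in X^*$ satisfy*

$$\langle x,\zeta_m\rangle\le\tfrac34\|x\|\quad\text{whenever }x\in D_m(T),\ \|x\|\ge1/m.\tag{2.10}$$

*If $m_1<m_2<\cdots$ increases rapidly enough, there is a maximal monotone $S$ with $D(S)=D(T)$ such that*

$$\sum_{k\le n}2^{-k}\zeta_{m_k}\in S(0),\qquad n=0,1,2,\dots,\tag{2.11}$$

*and such that, for every $y^*\in S(0)$ and every $w$ in the convex cone generated by $D(T)$,*

$$\langle w,y^*\rangle\le\sum_{k=1}^\infty2^{-k}\langle w,\zeta_{m_k}\rangle^+.\tag{2.12}$$

**Proof.** Put

$$h_m(x)=\langle x,\zeta_m\rangle^+,\qquad c_m=m+\|\zeta_m\|,\qquad \sigma_m=1/(4mc_m).$$

The values of $\partial h_m$ lie in the segment $[0,\zeta_m]$, and $\partial h_m(0)$ is the whole segment. Consider

$$\Gamma_m=\{(x,x^*)\in G_m(T)\mid\|x\|\ge1/m\}\ \cup\ \{(v,v^*)\in G(\partial h_m)\mid\|v\|<\sigma_m\}.$$

This set is monotone. Indeed, for pairs from its first and second parts, (2.9) and (2.10) give

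$$\langle x-v,x^*-v^*\rangle\ge\|x\|-\tfrac34\|x\|-\sigma_mc_m\ge0.$$

Extend $\Gamma_m$ to a maximal monotone operator and truncate it at height $c_m$. By Proposition 1 we obtain a maximal monotone $E_m$, defined everywhere and bounded by $c_m$, whose graph contains $\Gamma_m$. (This is a form of the Debrunner–Flor extension theorem [10].)

Let $\|v\|<\sigma_m$ and $v^*\in E_m(v)$. Given $w\in X$, compare $(v,v^*)$ with a pair $(v+\lambda w,u^*)$ from the second part of $\Gamma_m$, where $\lambda>0$ is small. This gives

$$\langle w,v^*\rangle\le\langle w,u^*\rangle\le h_m(w).\tag{2.13}$$

Now take $F_n=E_{m_n}$, $\varepsilon_n=2^{-n}$ and $\rho_n=1/m_n$. If $m_n$ increases rapidly enough, then (2.5) holds and $\rho_n<\sigma_{m_k}$ for $k<n$. Let $S$ be given by Proposition 3. Since $F_k(0)$ contains both $0$ and $\zeta_{m_k}$, we have (2.11).

Let $y^*\in S(0)$, and represent it by (2.6). For $(a,a^*)\in G(T)$,

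$$\langle a,t_n^*\rangle\le\langle x_n,t_n^*\rangle+\langle a-x_n,a^*\rangle\le1+(\|a\|+1)\|a^*\|.$$

Thus, for each $w$ in the convex cone generated by $D(T)$, the numbers $\langle w,t_n^*\rangle$ have an upper bound $c(w)$. From (2.6) and (2.13),

$$\langle w,y^*\rangle\le\rho_n\|w\|+\sum_{k<n}2^{-k}h_{m_k}(w)+\tau_nc(w).$$

Letting $n\to\infty$ proves (2.12).

Condition (2.9) places no restriction on a domain containing the origin. If $c^*\in T(0)$, then $T-c^*+\partial\|\cdot\|$ is maximal by (B), has the same domain as $T$, and satisfies (2.9).

COROLLARY. *If $D$ is a domain and $x\in D$, there is a maximal monotone $S$ with $D(S)=D$ and $S(x)=N_D(x)$.*

**Proof.** Translate $x$ to the origin and take all $\zeta_m=0$. Then $S(0)\subset N_D(0)$ by (2.12). The reverse inclusion follows from $0\in S(0)$ and maximality.

**3. Proofs of the main results.**

**Proof of Theorem 1.** Condition (a) is sufficient by Proposition 2, after a translation. Under (b), maximality gives $T_i(x)+N_{D_i}(x)=T_i(x)$. The graph of the sum is therefore $\{x\}\times X^*$, which is maximal.

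Suppose that both conditions fail. If $D_1\cap D_2$ is empty, every sum has empty graph. If $D_1\cap D_2=\{x\}$, the corollary to Proposition 4 gives operators whose sum has graph $\{x\}\times(N_{D_1}(x)+N_{D_2}(x))$. This is properly contained in $\{x\}\times X^*$.

In the remaining case, translate the given common point to the origin, and let $z\ne0$ be a second common point. Choose maximal monotone $T_i$ with $D(T_i)=D_i$ satisfying (2.9). Let $Y$ and $W_m$ be as in Proposition 2. Let $K_i$ be the convex cone generated by $D_i$, and put $K=K_1-K_2$.

We claim that for each positive integer $m$ there are $\xi_m\in X^*$ and $w_m\in K$ with

$$\sup_{w\in W_m}\langle w,\xi_m\rangle\le\frac1{8m},\qquad \|w_m\|=1,\qquad\langle w_m,\xi_m\rangle\le-m.\tag{3.1}$$

It is enough to find $\xi_m$ in $Y^*$ and extend it.

If $K$ is not dense in $Y$, some nonzero element of $Y^*$ is nonpositive on $K$, and hence on $W_m$. It is negative somewhere on $K$, because $K$ spans a dense subspace of $Y$. A large multiple of it satisfies (3.1).

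Suppose that $K$ is dense in $Y$. Since (a) fails, the closed convex set $W_m$, which contains $0$, is not a neighborhood of $0$ in $Y$. Its polar is therefore unbounded, and there is a $\xi_m\in Y^*$ of norm greater than $m$ satisfying the first inequality. Density of $K$ then supplies $w_m$. This proves the claim.

Each $w\in K$ lies in a fixed positive multiple of $W_m$ for all large $m$. Hence

$$\limsup_{m\to\infty}\,\langle w,\xi_m\rangle\le0,\qquad w\in K.\tag{3.2}$$

Choose $s^*\in X^*$ with $\|s^*\|=\frac12$ and $\langle z,s^*\rangle=\frac12\|z\|$, and put

$$\zeta_m^1=s^*+\xi_m,\qquad\zeta_m^2=s^*-\xi_m.$$

Both $D_m(T_1)$ and $-D_m(T_2)$ lie in $W_m$, so $\zeta_m^i$ satisfies (2.10) for $T_i$. Since $\pm z\in K$, (3.2) gives $\langle z,\xi_m\rangle\to0$. We can therefore choose $m_n$ increasing rapidly enough for Proposition 4 to apply to both operators, and so that also

$$\langle z,\zeta_{m_n}^i\rangle>0,\qquad i=1,2,\tag{3.3}$$

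$$\langle w_{m_j},\xi_{m_n}\rangle\le1\ \ (j<n),\qquad 2^{-n}m_n\ge n+1+\sum_{k<n}\|\xi_{m_k}\|.\tag{3.4}$$

Let $S_1,S_2$ be the resulting maximal monotone operators. Their domains are $D_1,D_2$.

By (3.2), the formula

$$f(w)=\sum_k2^{-k}\langle w,\xi_{m_k}\rangle$$

defines an additive function from $K$ to $[-\infty,\infty)$. By (3.1) and (3.4), $f(w_{m_n})\le-n$. As the $w_{m_n}$ are unit vectors, no continuous linear functional is majorized by $f$ on $K$.

According to (2.11), the set $S_1(0)+S_2(0)$ contains $2(1-2^{-n})s^*$ for every $n$. We show that it does not contain $2s^*$. Otherwise there is a $y^*$ with

$$y_1^*=s^*+y^*\in S_1(0),\qquad y_2^*=s^*-y^*\in S_2(0).$$

Put $p_i(w)=\sum_k2^{-k}\langle w,\zeta_{m_k}^i\rangle^+$. This is finite on $K_i$ by (3.2), and it majorizes $y_i^*$ there by (2.12). By (3.3),

$$p_1(z)+p_2(z)=2\langle z,s^*\rangle=\langle z,y_1^*\rangle+\langle z,y_2^*\rangle.$$

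Consequently $\langle z,y_i^*\rangle=p_i(z)$ for both $i$. For $w\in K_i$ and $\lambda>0$, it follows that

$$\langle w,y_i^*\rangle\le\frac{p_i(z+\lambda w)-p_i(z)}{\lambda}.$$

The $k$th term of the series on the right is at most $2^{-k}\langle w,\zeta^i_{m_k}\rangle^+$. By convexity and (3.3), it decreases to $2^{-k}\langle w,\zeta^i_{m_k}\rangle$ as $\lambda\downarrow0$. Monotone convergence gives

$$\langle w,y_i^*\rangle\le\sum_k2^{-k}\langle w,\zeta_{m_k}^i\rangle,\qquad w\in K_i.$$

For $i=1$ this says that $y^*\le f$ on $K_1$. For $i=2$ it says that $y^*\le f$ on $-K_2$. By additivity $y^*\le f$ on $K$, which is impossible.

Thus $S_1(0)+S_2(0)$ is not closed. Since the values of a maximal monotone operator are closed, $S_1+S_2$ is not maximal.

**Proof of the corollary to Theorem 1.** In finite dimensions a domain contains the relative interior of its convex hull [12]. Hence $\operatorname{ri}(D_1-D_2)=\operatorname{ri}D_1-\operatorname{ri}D_2$, which identifies condition (a). The convex cone $N_{D_1}(x)+N_{D_2}(x)$ equals $X^*$ exactly when its polar is $\{0\}$. This polar is the intersection of the two cones in the statement. If it is $\{0\}$, then $x$ is necessarily the only common point. This identifies condition (b).

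**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. If the domains are disjoint, (1.3) is vacuous and (c) is false. We may therefore translate, and choose maximal monotone $T_i$ with $D(T_i)=D_i$ and $0\in T_i(0)$.

No $W_m$ has an interior point. To see this, suppose that $v_0\in\operatorname{int}W_m$, and let $v\in X$. By density there is a $u\in D_1-D_2$ so near $2v-v_0$ that $2v-u\in\operatorname{int}W_m$. Then $v\in\operatorname{int}W_{m'}$ for large $m'$, and Proposition 2 gives $v\in D_1-D_2$. This would prove (a).

By Baire's theorem there is thus a point $z$ outside all the sets $\pm jW_m$, where $j$ and $m$ are positive integers. Separation shows that, for every $m$, every $\delta>0$ and either choice of sign, there is a $\xi\in X^*$ with

$$\langle z,\xi\rangle=1,\qquad \xi\le\delta\ \text{ on }\pm W_m.\tag{3.5}$$

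We shall join a sequence of such functionals into a chain, giving the odd links to the first operator and the even links to the second. Let $A_n$ denote $T_1$ for odd $n$ and $T_2$ for even $n$, and put $\delta_n=2^{-n}/8$. At the $n$th step of the construction, set

$$\beta_n=2n+\sum_{k<n}(\beta_k+2\|\xi_k\|).$$

By density, choose $(a_n,a_n^*)\in G(A_n)$ with $\beta_n\|a_n-z\|\le\delta_n$. Next choose an integer $m_n$, greater than $n$, $\|a_n^*\|$ and the preceding $m_k$, so large that $\varepsilon_n=\beta_n/m_n$ satisfies

$$\varepsilon_n(1+\|a_n^*\|)\le2^{-n}.$$

Finally, use (3.5) to choose $\xi_n$ with

$$\langle z,\xi_n\rangle=1,\qquad\xi_n\le\delta_n\ \text{ on }D_{m_n}(A_n),\qquad\xi_n\ge-\delta_n\ \text{ on }D_{m_n}(A_{n+1}).\tag{3.6}$$

When all these choices have been made, define

$$g_n(x)=(\langle x,\xi_n-\xi_{n+1}\rangle-2\delta_n)^+,\qquad F_n=A_n^{m_n}+\varepsilon_n^{-1}\partial g_n.$$

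Since $A_{n+2}=A_n$, (3.6) shows that the nonnegative convex function $g_n$ vanishes on $D_{m_n}(A_n)$. It also vanishes at $z$. The operator $F_n$ is maximal, is defined everywhere, and has $G_{m_n}(A_n)$ in its graph. Its range is bounded by the number $r_n$ given by

$$\varepsilon_nr_n=\beta_n+\|\xi_n\|+\|\xi_{n+1}\|.$$

By the definition of $\beta_n$,

$$\varepsilon_nm_n=\beta_n\ge2n+\sum_{k\le n-2}\varepsilon_kr_k.$$

Proposition 3, with all $\rho_n=0$, therefore applies to the odd indices and to the even indices separately. It gives maximal monotone operators $S_1,S_2$ with domains $D_1,D_2$. Every $x^*\in S_1(x)+S_2(x)$ is the sum of an absolutely convergent series

$$x^*=\sum_n(\varepsilon_nt_n^*+u_n^*),\qquad t_n^*\in A_n^{m_n}(x),\quad u_n^*\in\partial g_n(x).$$

Since $a_n^*\in A_n^{m_n}(a_n)$, monotonicity gives

$$\langle x-z,t_n^*\rangle\ge\langle x-a_n,a_n^*\rangle+\langle a_n-z,t_n^*\rangle\ge-\|a_n^*\|\,\|x-z\|-2m_n\|a_n-z\|.$$

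Hence

$$\varepsilon_n\langle x-z,t_n^*\rangle\ge-2^{-n}\|x-z\|-2\delta_n.\tag{3.7}$$

The subgradient inequality gives

$$\langle x-z,u_n^*\rangle\ge g_n(x)-g_n(z)\ge\langle x,\xi_n-\xi_{n+1}\rangle-2\delta_n.\tag{3.8}$$

Because $x\in D_1\cap D_2$, we have $\langle x,\xi_n\rangle\to0$ by (3.6). Summing (3.7) and (3.8), we find

$$\langle x-z,x^*\rangle\ge\langle x,\xi_1\rangle-\|x-z\|-\tfrac12\ge\tfrac12-(1+\|\xi_1\|)\|x-z\|.$$

Add $(2+\|\xi_1\|)\,\partial\|\cdot-z\|$ to $S_1$. This preserves its domain and its maximality, and the new sum $M$ satisfies (1.3).

It remains to deduce that (c) fails. Translate $z$ to the origin, so that $(0,0)$ is related to $M$. Take $(a,a^*)\in G(M)$. Then $a\ne0$ by (1.3). Choose $y^*$ of norm one with $\langle a,y^*\rangle=-\|a\|$, and for $0<\theta<1$ put

$$b=\theta a,\qquad b^*=(1-\theta)y^*+\theta a^*.$$

For $(x,x^*)\in G(M)$,

$$\begin{aligned}\langle x-b,x^*-b^*\rangle&=(1-\theta)\langle x,x^*-y^*\rangle+\theta\langle x-a,x^*-a^*\rangle-\theta(1-\theta)\langle a,a^*-y^*\rangle\\&\ge(1-\theta)\left(\tfrac12-\theta\langle a,a^*-y^*\rangle\right).\end{aligned}$$

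For small $\theta$, the pair $(b,b^*)$ is thus related to $M$, while

$$\langle b,b^*\rangle=\theta\big(\theta\langle a,a^*\rangle-(1-\theta)\|a\|\big)<0.$$

The pairs $(0,0)$ and $(b,b^*)$ therefore belong to different maximal extensions of $M$.

**Proof of Theorem 3.** Let $M$ be the operator whose graph is the set of limits described in the theorem. It extends $T_1+T_2$. It is monotone, because the pairing of a strongly convergent sequence with a weakly convergent one converges to the pairing of the limits. It suffices to show that every pair $(z,y^*)$ related to $T_1+T_2$ lies in $G(M)$, since $M$ then contains every monotone extension of the sum.

After translating and changing $\omega$, we may assume that $0\in D(T_1)$. Fix $c_i^*\in T_i(0)$. Let $Y$ be the closed span of $D(T_1)$. The values of $T_1+T_2$ are invariant under addition of $Y^\perp$, so $z\in Y$.

For $\frac12\le t<1$ and $m>\|c_2^*\|$, the operator $T_1+tT_2^m$ is maximal. By (A), applied to a translate, we can solve

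$$y^*=J(x-z)+a^*+tb^*,\qquad a^*\in T_1(x),\quad b^*\in T_2^m(x).\tag{3.9}$$

Monotonicity gives $\langle x,J(x-z)\rangle\le\langle x,y^*-c_1^*-tc_2^*\rangle$. Hence $x$ is bounded independently of $t$ and $m$. By (1.4) and (3.9),

$$|T_2(x)|\le\|a^*\|+\omega(\|x\|)\le tm+c,$$

with a constant $c\ge\|c_2^*\|$ independent of $t$ and $m$.

Choose $m=(c+1)/(1-t)$. Then $|T_2(x)|<m$, so $b^*\in T_2(x)$ by Proposition 1. Denote this solution by $x_t,a_t^*,b_t^*$, and put $r_t^*=(1-t)b_t^*$. We have

$$y^*-J(x_t-z)+r_t^*\in(T_1+T_2)(x_t),\qquad\|r_t^*\|\le c+1.\tag{3.10}$$

Fix $u\in D(T_1)$. By monotonicity, $\langle x_t-u,a_t^*\rangle$ and $\langle x_t-u,b_t^*\rangle$ are bounded below. By (3.9), they are then bounded above as well. Thus $\langle x_t-u,r_t^*\rangle\to0$ as $t\uparrow1$.

Taking $u=0$ gives $\langle x_t,r_t^*\rangle\to0$. It follows that $\langle u,r_t^*\rangle\to0$ for $u\in D(T_1)$, and hence for all $u\in Y$, since $r_t^*$ is bounded. In particular, $\langle x_t-z,r_t^*\rangle\to0$.

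As $(z,y^*)$ is related to $T_1+T_2$, (3.10) now yields

$$\|x_t-z\|^2\le\langle x_t-z,r_t^*\rangle\to0.$$

Along some sequence $t\uparrow1$, the $r_t^*$ converge weakly to an element $r^*\in Y^\perp$. The functionals $y^*-J(x_t-z)+r_t^*-r^*$ belong to $(T_1+T_2)(x_t)$ and converge weakly to $y^*$. Hence $(z,y^*)\in G(M)$.

REMARK. In the linear theorems the norm closure of the sum is maximal. This can fail in Theorem 3. Let $A$ be an unbounded skew-adjoint operator on a Hilbert space, let $z\notin D(A)$, and put

$$T_1=A,\qquad T_2=-A+\partial\|\cdot-z\|.$$

Then (1.4) holds with $\kappa=1$ and $\omega=1$. The sum is $x\mapsto(x-z)/\|x-z\|$ on $D(A)$. The pair $(z,0)$ is related to it, but is not in the norm closure of its graph.

The constant $1$ is sharp even for linear operators. In complex $L^2(0,1)$, regarded as a real space, take $T_1=i\,d^2/ds^2$ and $T_2=-T_1+d/ds$, both on $H^2\cap H_0^1$. These operators are skew-adjoint, and (1.4) holds for every $\kappa>1$. The periodic and the antiperiodic derivative are distinct maximal extensions of their sum.

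**4. Applications.** In [14, §4] the sum theorem is turned into existence theorems. Theorem 1 gives corresponding converses. Call $T$ *coercive* if $\langle x,x^*\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$ with $(x,x^*)\in G(T)$. By (C), a coercive maximal monotone operator is onto.

THEOREM 4. *Let $D_1,D_2$ be domains in the reflexive space $X$, both containing the origin. Then $R(T_1+T_2)=X^*$ for all maximal monotone $T_i$ with $D(T_i)=D_i$ and coercive sum, if and only if condition* (a) *or* (b) *of Theorem 1 holds.*

**Proof.** Under either condition the sum is maximal, and hence onto. If both fail, Theorem 1 gives $S_1,S_2$ with these domains and a nonmaximal sum. Put $T_1=S_1+J$ and $T_2=S_2$. These operators are maximal and have the required domains. Their sum is coercive because $0\in D_1\cap D_2$, and it is not onto by (A).

For dense domains even approximate solutions may be lacking: (1.3) implies that every element of $R(T_1+T_2)$ has norm at least one.

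We turn finally to variational inequalities with linear constraints. Here the constraint is fixed, and only one operator may vary.

THEOREM 5. *Let $D$ be a domain and $L$ a closed subspace of the reflexive space $X$. Suppose that $D\cap L$ contains the origin and at least one other point. The problem*

$$x\in D\cap L,\qquad A(x)\cap L^\perp\ne\varnothing\tag{4.1}$$

*has a solution for every coercive maximal monotone $A$ with $D(A)=D$, if and only if $0\in\operatorname{ri}(D-L)$.*

**Proof.** Problem (4.1) is the inclusion $0\in(A+N_L)(x)$, where $N_L$ is maximal monotone with domain $L$. If $0\in\operatorname{ri}(D-L)$, this sum is maximal and coercive, so a solution exists.

Conversely, assume that (4.1) is always solvable. Let $T_1$ be any maximal monotone operator with domain $D$. Taking $A=T_1+J-y^*$, with $y^*$ arbitrary, we see from (A) that $T_1+N_L$ is maximal. If $T_2$ is any maximal monotone operator with domain $L$, then

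$$T_1+T_2=(T_1+N_L)+T_2.$$

Both terms on the right may be regarded as maximal monotone operators from $L$ to $L^*$, and the second is defined on all of $L$. Their sum is maximal by (B). Thus the pair $D,L$ has the property in Theorem 1. Condition (b) is excluded by hypothesis, so (a) holds.

REMARK. If $L$ is the kernel of a bounded linear surjection $\Lambda$ onto a Banach space, then (4.1) asks for a point $x$ and a Lagrange multiplier $\mu$ with

$$\Lambda x=0,\qquad 0\in A(x)+\Lambda^*\mu.$$

Under the hypotheses of Theorem 5, the condition $0\in\operatorname{ri}(D-L)$ is therefore the weakest condition on $D$ and $\Lambda$ which guarantees such a pair for every coercive maximal monotone $A$ with domain $D$.
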